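\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\overline{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hD}{\hat{D}}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\sdif}{\sigma_{\mathrm{dif}}}

\title{Local Methods with Scaling: A Short Proof via Noise Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training reduces communication in distributed learning, and gradient scaling underlies adaptive methods such as Adam. Chezhegov et al.\ combined the two in the method SAVIC. Using seven auxiliary lemmas, they proved one convergence theorem for identical data and one for heterogeneous data. We derive both theorems from a single one-step inequality, with smaller constants and a wider range of step sizes. For identical data, we follow an auxiliary run in which each client keeps its own exact gradient but receives the average of all clients' noise. This run differs from the real one by an explicit martingale, so the distance between clients never has to be estimated. For heterogeneous data, a term already present in the inequality absorbs this distance, and no recursion for it is needed.
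\end{abstract}

\section{Introduction}

\paragraph{Distributed optimization}
When a model is trained on many devices, exchanging parameters can cost more than computing gradients. Local SGD, also called FedAvg \cite{mcmahan,stich}, therefore lets each device take several stochastic gradient steps between consecutive averagings.

\paragraph{Analysis of methods with local steps}
The standard analysis, which goes back to Stich \cite{stich}, has two parts. A progress lemma shows that the average of the local iterates approaches the solution, up to the \emph{consensus error}, that is, the spread of the clients around their average. A drift lemma then controls the consensus error through a second recursion. This plan underlies the bounds in \cite{khaled,woodworth,scaffold,koloskova,gorbunov} and the short exposition in \cite{guide}, and it remains in use in recent work \cite{patel}. For identical data one can avoid the drift lemma by following each client separately, but this gives only the single-machine rate \cite{woodworth}: the variance is not divided by the number of clients.

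\paragraph{The role of the preconditioner}
Adam \cite{adam}, RMSProp \cite{rmsprop} and OASIS \cite{oasis} multiply the gradient by the inverse of a changing diagonal matrix. Chezhegov et al.\ \cite{source} added such a matrix to Local SGD and carried the two-part analysis of \cite{khaled} over to the resulting method. This paper has two goals:
\begin{itemize}\itshape
\item Prove both convergence theorems of \cite{source} without weakening their bounds.
\item Do so without the second recursion.
\end{itemize}

\section{Contributions and related works}

\begin{itemize}
\item \textbf{No consensus error for identical data.}
We average only the \emph{noise} across clients. This keeps the simplicity of the single-machine argument and recovers the variance reduction. Auxiliary iterates as such come from the perturbed iterate and error-feedback frameworks \cite{mania,ef}. The closest argument we know is the analysis of random reshuffling by Mishchenko, Khaled and Richt\'arik \cite{rr,fedrr}. They shift the optimum by accumulated gradients taken at the optimum, use the three-point identity, and treat averaging as a projection. We shift each iterate by the centred noise accumulated along its own path. We are not aware of an earlier analysis of Local SGD based on this choice.

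\item \textbf{No drift recursion for heterogeneous data.}
The usual progress estimate (the perturbed strong convexity lemma of \cite{scaffold}, or \cite[Lemma~6]{source}) replaces the Bregman divergence between the solution and a local iterate by a quadratic lower bound. We keep half of this divergence. It bounds the stochastic gradients at the points where they are computed, and so it pays for the consensus error. The absorption step is modelled on the treatment of delayed SGD by Stich and Karimireddy \cite{ef}.

\item \textbf{A self-contained proof of both theorems.}
We use no lemma of \cite{source}. The only result quoted in the proofs is the textbook inequality \eqref{eq:coco}. The change of the scaling matrix is handled as in \cite{scaled,source}, and we repeat that short calculation.
\end{itemize}

\section{Preliminaries, requirements and notations}

The problem is
\[
\min_{x\in\R^d}\ f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\E_{z\sim\mathcal D_m}f_m(x,z),
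\]
and $x_*$ is a minimizer. The data are \emph{identical} if $f_1=\dots=f_M$. In the \emph{heterogeneous} case no relation between the $f_m$ is assumed. Stochastic gradients are unbiased throughout: $\E_{z\sim\mathcal D_m}\nabla f_m(x,z)=\nabla f_m(x)$. We write $\sqn{x}_D=\ev{x,Dx}$ and
\[
B_h(x,y)=h(x)-h(y)-\ev{\nabla h(y),x-y}.
\]
For vectors $v^1,\dots,v^M$ indexed by clients, $\hat v=\frac1M\sum_m v^m$. The following assumptions are those of \cite{source}.

\begin{assumption}\label{as:smooth}
There are $L>0$ and $\mu\in[0,L]$ such that $\frac\mu2\sqn{x-y}\le B_{f_m}(x,y)\le\frac L2\sqn{x-y}$ for all $m,x,y$.
\end{assumption}

\begin{assumption}\label{as:var}
For all $m$ and $x$, $\E_{z\sim\mathcal D_m}\sqn{\nabla f_m(x,z)-\nabla f_m(x)}\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:sample}
For every $m$ and almost every $z$, the function $f_m(\cdot,z)$ is $L$-smooth and $\mu$-strongly convex.
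\end{assumption}

The heterogeneous bound involves the following quantity, which we may assume to be finite:
\[
\sdif^2=\frac1M\sum_{m=1}^M\E_{z\sim\mathcal D_m}\sqn{\nabla f_m(x_*,z)}.
\]

\section{The local method with preconditioning}

\subsection{SAVIC}

All clients start from $x_0^m=x_0$. At step $t$ a common symmetric matrix $\hD^t$ is fixed first. Then client $m$ draws $z_t^m\sim\mathcal D_m$, computes $g_t^m=\nabla f_m(x_t^m,z_t^m)$, and sets
\begin{equation}\label{eq:alg}
x_{t+1}^m=
\begin{cases}
\frac1M\sum_{j=1}^M\big(x_t^j-\gamma(\hD^t)^{-1}g_t^j\big), & t\in\cS,\\[2pt]
x_t^m-\gamma(\hD^t)^{-1}g_t^m, & t\notin\cS.
\end{cases}
\end{equation}
Let $\cF_t$ be the history just before the samples of step $t$ are drawn. It determines $\hD^t$ and all $x_t^m$. The samples $z_t^1,\dots,z_t^M$ are independent of each other and of $\cF_t$.

The set $\cS$ of averaging steps is fixed, and \emph{any $H$ consecutive steps include an element of $\cS$}. In \cite{source} the synchronization times $0=t_0<t_1<\cdots$ have gaps at most $H$. The pseudocode there corresponds to $\cS=\{t_p\}_{p\ge0}$ and the proofs to $\cS=\{t_p-1\}_{p\ge1}$. Our condition covers both.

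\subsection{Preconditioning}

Put $\eta=\frac{\gamma\mu}{2\Gamma}$. We need two properties of the matrices.

\begin{assumption}\label{as:matrix}
There are constants $0<\alpha\le\Gamma$ such that, for all $t$,
\[
\alpha I\preceq\hD^t\preceq\Gamma I,\qquad \hD^{t+1}\preceq(1+\eta)\hD^t.
\]
\end{assumption}

Both hold in the setting of \cite{source}. There the matrix is diagonal and changes only at synchronization times, when each entry $a$ is replaced by $a_+$ according to one of the rules
\[
a_+^2=\beta a^2+(1-\beta)h^2\qquad\text{or}\qquad a_+=\beta a+(1-\beta)h.
\]
The initial entries and the inputs $h$ lie in $[\alpha,\Gamma]$ \cite[Assumption~4]{source}. The momentum $\beta\in[0,1]$ may vary with time and is chosen in \cite[Corollary~1]{source} so that, for the respective rules,
\begin{equation}\label{eq:beta}
1-\beta\le\frac{\gamma\mu\alpha^2}{\Gamma^3}\qquad\text{or}\qquad 1-\beta\le\frac{\gamma\mu\alpha}{4\Gamma^2}.
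\end{equation}
All entries stay in $[\alpha,\Gamma]$, so the clipping at $\alpha$ used in \cite{source} has no effect. The first rule gives $a_+/a\le\sqrt{1+(1-\beta)\Gamma^2/\alpha^2}\le\sqrt{1+2\eta}\le1+\eta$. The second gives $a_+/a\le1+(1-\beta)\Gamma/\alpha\le1+\eta$.

Condition \eqref{eq:beta} is used in the proofs of both theorems of \cite{source}, although their statements do not repeat it. Section~\ref{sec:source} shows that both statements are false if it is simply omitted.

\subsection{Convergence analysis}

\subsubsection{Identical data}

\begin{theorem}\label{th:ident}
Let the data be identical, let Assumptions \ref{as:smooth}, \ref{as:var} and \ref{as:matrix} hold with $\mu>0$, and let $0<\gamma\le\alpha/L$. Then for every $T\ge0$,
\[
\E\sqn{\hat x_T-x_*}\le\Big(1-\frac{\gamma\mu}{2\Gamma}\Big)^T\frac\Gamma\alpha\sqn{x_0-x_*}+\frac{3\gamma\Gamma\sigma^2}{\alpha^2\mu M}+\frac{3L\gamma^2\Gamma(H-1)\sigma^2}{\mu\alpha^3}.
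\]
\end{theorem}

This contains \cite[Theorem~1]{source}, which requires $\gamma\le\alpha/(4L)$ and whose proof gives the constants $4$ and $8$ in place of $3$ and $3$.

\subsubsection{Heterogeneous data}

For $T\ge1$ let
\[
w_t=(1-\eta)^{-(t+1)},\qquad W_{T-1}=\sum_{t=0}^{T-1}w_t,\qquad \bar x_{T-1}=\frac1{W_{T-1}}\sum_{t=0}^{T-1}w_t\hat x_t.
\]

\begin{theorem}\label{th:het}
Let Assumptions \ref{as:smooth}, \ref{as:sample} and \ref{as:matrix} hold with $\mu\ge0$, and let $0<\gamma\le\frac{\alpha}{L\max\{8,\,4(H-1)\}}$. Then for every $T\ge1$,
\begin{equation}\label{eq:het}
\E f(\bar x_{T-1})-f(x_*)\le\frac{\Gamma\sqn{x_0-x_*}}{\gamma W_{T-1}}+\frac{2\gamma\sdif^2}{\alpha M}+\frac{4L\gamma^2(H-1)^2\sdif^2}{\alpha^2}.
\end{equation}
In particular, if $H\ge2$ and $\gamma\le\frac{\alpha}{10(H-1)L}$, or if $H=1$ and $\gamma\le\frac{\alpha}{8L}$, then
\begin{equation}\label{eq:het2}
\E f(\bar x_{T-1})-f(x_*)\le\Big(1-\frac{\gamma\mu}{2\Gamma}\Big)^T\frac{\Gamma\sqn{x_0-x_*}}{\gamma}+\gamma\sdif^2\Big(\frac{2(H-1)}{5\alpha}+\frac2{M\alpha}\Big).
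\end{equation}
\end{theorem}

Theorem~2 of \cite{source} is \eqref{eq:het2} for $M\ge2$, with $9/2$ and $8$ in place of $2/5$ and $2$. For $H=1$ the step-size bound printed there has a zero denominator. The proof there requires $\gamma\le\alpha/(8L)$ \cite[Lemma~8]{source}, which is the range above.

\section{Discussion}

\subsection{Interpretation of the proof}

\begin{itemize}
\item \textbf{Identical data.}
The shortest earlier arguments we know \cite{woodworth,guide}, written for the unscaled method, use convexity in two recursions: one brings the average towards $x_*$, and the other keeps the clients together. Here the second recursion is replaced by the formula for the variance of a martingale. That formula uses neither convexity nor smoothness, and it holds even if the matrix changes at every step.

\item \textbf{Heterogeneous data.}
In \cite{khaled,gorbunov,source} each local gradient is compared with the gradient at the averaged iterate. The consensus error then appears on both sides of its own estimate, and this inequality has to be solved. Our proof still contains the consensus error, but it makes no such comparison and bounds the error by one application of the Cauchy--Schwarz inequality.

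\item \textbf{Rates.}
For unscaled Local SGD, error terms of the orders in Theorems~\ref{th:ident} and~\ref{th:het} are known \cite{khaled}. The contribution of this paper is the argument.
\end{itemize}

\subsection{Discussion of the momentum condition in \cite{source}}\label{sec:source}

This subsection is not used in the proofs. Without \eqref{eq:beta} we may take $\beta=0$ and synchronize at every step. Any diagonal matrices with entries in $[\alpha,\Gamma]$ are then admissible, and both theorems of \cite{source} fail. In the two examples $\alpha=1$.

\paragraph{Identical data}
Let $k\ge1$ and $\delta,\mu\in[0,1]$, and use exact gradients of
\[
f(a,b,c)=\tfrac12(ka+b)^2+\tfrac\delta2(kb+c)^2+\tfrac\mu2(a^2+b^2+c^2),
\]
with $\Gamma=k^2$, $L=5k^2$, $\gamma=1/(4L)$ and $x_0=(1,0,0)$. While the matrix is fixed, the method is gradient descent in a fixed metric and converges to a minimizer. Put
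\[
P=\operatorname{diag}(k^2,1,1),\qquad Q=\operatorname{diag}(1,k^2,1),\qquad n=(1,-k,k^2).
\]
For $\delta=\mu=0$ and the matrix $P$, the iterates move parallel to $(1/k,1,0)$ and converge to $p=(\frac12,-\frac k2,0)$. We have $\ev{n,Qp}=\frac{1+k^4}2>\frac14\ev{n,Qn}$. By continuity there are $T_1$ and $\delta>0$ with $\ev{n,Qx_{T_1}}>\frac14\ev{n,Qn}$, still with $\mu=0$.

Switch to $Q$ at time $T_1$. The minimizers now form the line $\R n$, and $\ev{n,Qx_t}$ stays constant because $\nabla f\perp n$. Hence $x_t\to\lambda n$ with $\lambda>1/4$, and $\sqn{x_T}>k^4/16$ for some $T$. This inequality persists for small $\mu>0$, where $x_*=0$. The claimed bound is $\mathcal O(k^2)$, which fails as $k\to\infty$.

\paragraph{Heterogeneous data}
Let $f_m(x,z)=x^2/2+zx$ on $\R$, with $z$ a uniform random sign. Take $M=H=2$, $L=\mu=1$, $\gamma=1/100$ and $x_0=x_*=0$. The bound of \cite[Theorem~2]{source} equals $0.085$ for all $\Gamma$ and $T$. Let $\tau$ be the first time at which $x_t\ge1/2$. Use $\hD^t=1$ for $t<\tau$ and $\hD^t=\Gamma$ afterwards.

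The iterates stay in $[-1,1]$. Moreover $\tau<\infty$ almost surely, because $200$ consecutive steps with both samples equal to $-1$ suffice to reach $1/2$. As $\Gamma\to\infty$ we have $x_t\to x_{\min\{t,\tau\}}$ and $w_t\to1$. Bounded convergence gives
\[
\lim_{T\to\infty}\lim_{\Gamma\to\infty}\E f(\bar x_{T-1})=\tfrac12\E x_\tau^2\ge0.125>0.085.
\]

\section{Conclusion}

Both convergence theorems for SAVIC follow from one inequality for a run in which part of each gradient is averaged across clients. Averaging the noise gives the theorem for identical data, and averaging the whole gradient gives the theorem for heterogeneous data. The argument uses a matrix common to all clients. Client-specific scaling, raised as a question in \cite{source}, is not treated here.

\begin{thebibliography}{99}

\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

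\bibitem{stich} S.~U.~Stich. Local SGD converges fast and communicates little. ICLR, 2019. arXiv:1805.09767.

\bibitem{khaled} A.~Khaled, K.~Mishchenko, P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS, 2020. arXiv:1909.04746.

\bibitem{woodworth} B.~Woodworth, K.~K.~Patel, S.~U.~Stich, Z.~Dai, B.~Bullins, H.~B.~McMahan, O.~Shamir, N.~Srebro. Is local SGD better than minibatch SGD? ICML, 2020. arXiv:2002.07839.

\bibitem{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~J.~Reddi, S.~U.~Stich, A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020. arXiv:1910.06378.

\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, S.~U.~Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

\bibitem{gorbunov} E.~Gorbunov, F.~Hanzely, P.~Richt\'arik. Local SGD: Unified theory and new efficient methods. AISTATS, 2021. arXiv:2011.02828.

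\bibitem{guide} J.~Wang et al. A field guide to federated optimization. arXiv:2107.06917, 2021.

\bibitem{patel} K.~K.~Patel, R.~Islamov, S.~U.~Stich, A.~Lucchi, E.~Gorbunov, L.~Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

\bibitem{adam} D.~P.~Kingma, J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

\bibitem{rmsprop} T.~Tieleman, G.~Hinton. Lecture 6.5, RMSProp. Coursera: Neural Networks for Machine Learning, 2012.

\bibitem{oasis} M.~Jahani, S.~Rusakov, Z.~Shi, P.~Richt\'arik, M.~W.~Mahoney, M.~Tak\'a\v{c}. Doubly adaptive scaled algorithm for machine learning using second-order information. arXiv:2109.05198, 2021.

\bibitem{source} S.~Chezhegov, S.~Skorik, N.~Khachaturov, D.~Shalagin, A.~Avetisyan, M.~Tak\'a\v{c}, Y.~Kholodov, A.~Beznosikov. Local methods with adaptivity via scaling. arXiv:2406.00846, 2024.

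\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, M.~I.~Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization 27(4), 2017.

\bibitem{ef} S.~U.~Stich, S.~P.~Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.

\bibitem{rr} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

\bibitem{fedrr} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Proximal and federated random reshuffling. ICML, 2022. arXiv:2102.06704.

\bibitem{scaled} A.~Beznosikov, A.~Alanov, D.~Kovalev, M.~Tak\'a\v{c}, A.~Gasnikov. On scaled methods for saddle point problems. arXiv:2206.08303, 2022.

\bibitem{nesterov} Y.~Nesterov. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, 2004.

\end{thebibliography}

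\appendix

\section{Basic facts and the auxiliary lemma}

We write $\Em[a^m]=\frac1M\sum_m\E[a^m]$ for the expectation averaged over clients. For any norm induced by an inner product,
\begin{equation}\label{eq:var}
\frac1M\sum_m\sqn{v^m}=\sqn{\hat v}+\frac1M\sum_m\sqn{v^m-\hat v}.
\end{equation}
If $h$ is convex and $L$-smooth on $\R^d$, then \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\sqn{\nabla h(x)-\nabla h(y)}\le2LB_h(x,y).
\end{equation}
Under the hypotheses of either theorem, $\E_z\sqn{\nabla f_m(x,z)}$ grows at most quadratically in $x$. By induction on $t$, all expectations below are finite.

\paragraph{The pooled run}
Select a part $\xi_t^m$ of each stochastic gradient and replace it by its client average. This gives the directions $u_t^m=g_t^m-\xi_t^m+\hat\xi_t$. We use two choices:
\begin{align*}
&\text{identical data:} & \xi_t^m&=g_t^m-\nabla f(x_t^m), & u_t^m&=\nabla f(x_t^m)+\hat\xi_t;\\
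&\text{heterogeneous data:} & \xi_t^m&=g_t^m, & u_t^m&=\hat g_t.
\end{align*}
Let $y_t^m$ start from $x_0$ and follow \eqref{eq:alg} with $u_t^m$ in place of $g_t^m$. The matrices, the averaging steps and the gradients are those of the real run, so $y_t^m$ is $\cF_t$-measurable.

Since $\hat u_t=\hat g_t$, we have $\hat y_t=\hat x_t$ for all $t$. For the second choice all clients use the same direction, so $y_t^m=\hat x_t$. For either choice the two runs coincide at time $0$ and just after every averaging step. If $s=s(t)\le t$ is the latest such time, subtracting the two updates gives
\begin{equation}\label{eq:gap}
y_t^m-x_t^m=\gamma\sum_{k=s}^{t-1}(\hD^k)^{-1}(\xi_k^m-\hat\xi_k),\qquad t-s\le H-1.
\end{equation}
By $\hD^k\succeq\alpha I$ and \eqref{eq:var}, each summand satisfies
\begin{equation}\label{eq:term}
\Em\sqn{(\hD^k)^{-1}(\xi_k^m-\hat\xi_k)}\le\alpha^{-2}\,\Em\sqn{\xi_k^m}.
\end{equation}
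Define
\begin{gather*}
\Psi_t=\Em\sqn{y_t^m-x_*}_{\hD^t},\qquad F_t=\Em\big[f_m(y_t^m)-f_m(x_*)\big],\qquad B_t=\Em\,B_{f_m}(x_*,x_t^m),\\
\Delta_t=\Em\sqn{y_t^m-x_t^m},\qquad U_t=\Em\sqn{u_t^m}.
\end{gather*}
Note that $\Psi_0\le\Gamma\sqn{x_0-x_*}$ and $B_t\ge0$.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{as:smooth} and \ref{as:matrix}, in both cases,
\[
\Psi_{t+1}\le(1+\eta)\Big(\Psi_t-2\gamma F_t-2\gamma B_t+\gamma L\Delta_t+\frac{\gamma^2}{\alpha}U_t\Big).
\]
\end{lemma}

\begin{proof}
We have $\hD^{t+1}\preceq(1+\eta)\hD^t$, and by \eqref{eq:var} averaging cannot increase the mean squared distance to $x_*$. Hence, whether or not $t\in\cS$,
\[
\frac{\Psi_{t+1}}{1+\eta}\le\Em\sqn{y_t^m-x_*-\gamma(\hD^t)^{-1}u_t^m}_{\hD^t}\le\Psi_t-2\gamma\,\Em\ev{u_t^m,y_t^m-x_*}+\frac{\gamma^2}\alpha U_t.
\]
In the middle term we may replace $u_t^m$ by $\nabla f_m(x_t^m)$. For the first choice this holds because $\E[u_t^m\mid\cF_t]=\nabla f_m(x_t^m)$. For the second it holds because $\E[u_t^m\mid\cF_t]=\frac1M\sum_j\nabla f_j(x_t^j)$ and $y_t^m$ does not depend on $m$. The definition of $B_{f_m}$ gives the three-point identity
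\[
\ev{\nabla f_m(x),y-x_*}=f_m(y)-f_m(x_*)+B_{f_m}(x_*,x)-B_{f_m}(y,x).
\]
Since $B_{f_m}(y,x)\le\frac L2\sqn{y-x}$, we obtain $\Em\ev{u_t^m,y_t^m-x_*}\ge F_t+B_t-\frac L2\Delta_t$.
\end{proof}

\section{Proof for identical data}

\begin{proof}[Proof of Theorem~\ref{th:ident}]
Given $\cF_t$, the noises $\xi_t^1,\dots,\xi_t^M$ are independent and centred. In particular, the summands in \eqref{eq:gap} are martingale differences, so their second moments add. By \eqref{eq:term}, and by \eqref{eq:coco} with $\nabla f(x_*)=0$,
\[
\Delta_t\le\frac{\gamma^2(H-1)\sigma^2}{\alpha^2},\qquad U_t=\Em\sqn{\nabla f(x_t^m)}+\E\sqn{\hat\xi_t}\le2LB_t+\frac{\sigma^2}M.
\]
Strong convexity of $f_m=f$ gives $2\gamma F_t\ge\gamma\mu\,\Em\sqn{y_t^m-x_*}\ge2\eta\Psi_t$. Insert these three bounds into Lemma~\ref{lem:step}. Since $\gamma\le\alpha/L$, the coefficient of $B_t$ is nonpositive and $\eta\le\frac12$. Using $(1+\eta)(1-2\eta)\le1-\eta$, we get
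\[
\Psi_{t+1}\le(1-\eta)\Psi_t+C,\qquad C=\frac32\Big(\frac{\gamma^2\sigma^2}{\alpha M}+\frac{L\gamma^3(H-1)\sigma^2}{\alpha^2}\Big).
\]
By $\hat x_T=\hat y_T$ and \eqref{eq:var}, it follows that
\[
\alpha\,\E\sqn{\hat x_T-x_*}\le\Psi_T\le(1-\eta)^T\,\Gamma\sqn{x_0-x_*}+C/\eta.
\]
Substituting $\eta=\gamma\mu/(2\Gamma)$ gives the claim.
\end{proof}

\section{Proof for heterogeneous data}

\begin{proof}[Proof of Theorem~\ref{th:het}]
Here $y_t^m=\hat x_t$, so $F_t=\E f(\hat x_t)-f(x_*)$. By strong convexity and \eqref{eq:var}, each of $\gamma F_t$ and $\gamma B_t$ is at least $\frac{\gamma\mu}2\E\sqn{\hat x_t-x_*}\ge\eta\Psi_t$. Apply this to half of $2\gamma F_t+2\gamma B_t$ in Lemma~\ref{lem:step}, and use $(1+\eta)(1-2\eta)\le1-\eta$:
\[
\Psi_{t+1}\le(1-\eta)\Psi_t-(1+\eta)\gamma\Big(F_t+B_t-L\Delta_t-\frac\gamma\alpha U_t\Big).
\]
Multiply by $w_t$ and sum over $t<T$. The sum telescopes, because $(1-\eta)w_t=w_{t-1}$ and $w_{-1}=1$. With the notation $\cA(a)=W_{T-1}^{-1}\sum_{t=0}^{T-1}w_ta_t$, we obtain
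\begin{equation}\label{eq:sum}
\cA(F)+\cA(B)\le\frac{\Gamma\sqn{x_0-x_*}}{\gamma W_{T-1}}+L\,\cA(\Delta)+\frac\gamma\alpha\,\cA(U).
\end{equation}

It remains to absorb the last two terms. Let $q_t^m=\nabla f_m(x_*,z_t^m)$, so that $\Em\sqn{q_t^m}=\sdif^2$. These $M$ vectors are independent and $\E\hat q_t=\nabla f(x_*)=0$, so $\E\sqn{\hat q_t}\le\sdif^2/M$. Applying \eqref{eq:coco} to $f_m(\cdot,z_t^m)$ and taking expectations gives $\Em\sqn{g_t^m-q_t^m}\le2LB_t$. By \eqref{eq:var}, also $\E\sqn{\hat g_t-\hat q_t}\le2LB_t$. Hence
\begin{equation}\label{eq:moments}
G_t:=\Em\sqn{g_t^m}\le4LB_t+2\sdif^2,\qquad U_t=\E\sqn{\hat g_t}\le4LB_t+\frac{2\sdif^2}M.
\end{equation}
Set $G_k=0$ for $k<0$. By \eqref{eq:gap}, the Cauchy--Schwarz inequality and \eqref{eq:term},
\[
\Delta_t\le\frac{\gamma^2(H-1)}{\alpha^2}\sum_{j=1}^{H-1}G_{t-j}.
\]
For $j\le H-1$ the step-size bound gives $w_{t-j}/w_t=(1-\eta)^j\ge1-j\eta\ge\frac12$. Therefore
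\begin{equation}\label{eq:delta}
\cA(\Delta)\le\frac{2\gamma^2(H-1)^2}{\alpha^2}\,\cA(G).
\end{equation}
By \eqref{eq:moments} and \eqref{eq:delta}, the last two terms of \eqref{eq:sum} total at most
\[
\Big(\frac{8\gamma^2L^2(H-1)^2}{\alpha^2}+\frac{4\gamma L}\alpha\Big)\cA(B)+\frac{4L\gamma^2(H-1)^2\sdif^2}{\alpha^2}+\frac{2\gamma\sdif^2}{\alpha M}.
\]
The coefficient of $\cA(B)$ is at most $\frac12+\frac12$, so this term is absorbed by the left side of \eqref{eq:sum}. Convexity gives $\E f(\bar x_{T-1})-f(x_*)\le\cA(F)$, which proves \eqref{eq:het}. Finally, \eqref{eq:het2} follows from $W_{T-1}\ge(1-\eta)^{-T}$ and $\gamma L(H-1)/\alpha\le1/10$.
\end{proof}

\end{document}
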